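# EM Learns Latent Linear Time Series in Polynomially Many Steps from Any Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Expectation-Maximization (EM) algorithm for a Gaussian vector autoregression in which some coordinates are never observed. We prove that EM, with a slightly tempered E-step and a small random perturbation whenever it stalls, reaches Kullback–Leibler error $\varepsilon$ from every initialization. It takes polynomially many steps and uses one trajectory of polynomial length. It needs no more latent variables than the true system has, and the initial model enters only through the logarithm of its condition number. When the number of latent variables is exactly right, ordinary EM then converges geometrically to error $\tilde O(1/T)$.

We also analyze a version with three spare latent variables, in which the perturbation redraws two unused ones. Its guarantee covers every system whose spectral density is bounded above and below, with no dependence on observability, controllability or the length of the memory.

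## I. Introduction

Linear models are the usual first choice for describing how several time series influence one another, and they often need unobserved variables to account for memory. A standard example is
$$z_t=Az_{t-1}+Bx_{t-1}+v_t,\qquad x_t=Cz_t+Dx_{t-1}+w_t,\tag{1}$$
where only $x$ is observed and $v,w$ are independent Gaussian white noises. Hosseini, Kannan, Zhang and Poovendran [1] studied (1) with additional random lags. They set aside EM [2], the customary fitting method, because it may miss the global optimum. They proved consistency of a moment method and left finite-sample bounds open.

We ask whether EM can learn such models efficiently without being started near the answer. Our contributions are as follows.

1. With two perturbations of inverse-polynomial size, EM learns the law of $x$ from any initial model, using polynomially many steps and samples (Theorem 1(a)).
2. With the correct number of latent variables, the perturbations can then be switched off, and EM attains the parametric rate up to logarithms (Theorem 1(b)).
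3. If unused latent variables may be redrawn, no observability, controllability or stability margin is needed (Theorem 2).

The main obstacle is that EM slows down near the boundary of the parameter space, where the noise becomes singular or a pole approaches the unit circle. We derive an exact balance equation which shows that tempered EM can move slowly only at polynomially conditioned models. Such a model never uses more latent variables than the truth. If it uses the same number, it is nearly optimal. If it uses fewer, the objective has a direction of negative curvature.

Section II discusses earlier work and Section III sets up the problem. Section IV derives the equations of one EM step. Section V states the algorithm and the theorems, and Section VI concludes. The remaining proofs are in the Appendix.

## II. Related Work

EM for linear state-space models goes back to Shumway and Stoffer [3]; see also [4]. General theory gives convergence to stationary points [5], or rates from a good initialization [6]. Global guarantees are known for certain mixtures [7], [8] and for Gaussian trees with one latent node [9]. They fail for other mixtures [10].

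For time series, Åström and Söderström [11] showed that the limiting likelihood of a scalar ARMA model has no false local maxima. Hardt, Ma and Recht [12] analyzed gradient descent for systems with observed inputs, under a restriction on the poles. The closest algorithmic work is that of Umenberger et al. [13], who prove global convergence of a regularized gradient method over filters. Their regularizer involves the covariance between the filter state and the true state, which must remain nonsingular. Spectral and moment methods have polynomial guarantees under observability and controllability conditions [14], [15], but these do not concern likelihood ascent. We know of no earlier polynomial bound for EM on (1) from an arbitrary start.

Such a bound does not follow from the absence of bad local optima. Descent methods almost always avoid strict saddles [16], yet may take exponential time to do so [17].

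We borrow several ideas:

- Tempering toward a reference law comes from annealed EM [19], [20].
- Redrawing unused variables resembles split-and-merge EM [21].
- Lemma 2 begins with the two-filter smoothing formula [22].
- Lemma 8 is a perturbed Loewner-matrix realization argument [23].
- Lemma 9 adapts the coupling argument of Jin et al. [18].

## III. Model and Problem Setup

For $G(\omega)=\sum_kG_ke^{-ik\omega}$, let $\int G$ be its mean over $\omega$, and let $H(G)=(G_{i+j})_{i,j\ge0}$ be its Hankel matrix. The $j$-th largest singular value is $\sigma_j$. For positive definite $d\times d$ functions, put
$$\mathcal D(\Xi,J)=\int\big[\operatorname{tr}(\Xi J)-\log\det(\Xi J)-d\big]\ge0 .$$
This is twice the Kullback–Leibler rate between Gaussian processes with spectral densities $\Xi$ and $J^{-1}$.

**The data.** We observe $x_1,\dots,x_T\in\mathbb R^p$ from a centered stationary Gaussian process with covariances $\Phi_k=\mathbb E\,x_{t+k}x_t^\top$. Its *order* is $n=\operatorname{rank}H(\Phi)-p$, and we put $r=p+n$. A process generated by (1) has order at most $\dim z$. We assume $1\le n<\infty$, since order zero means that $x$ is itself a first-order autoregression. For $\kappa\ge2$, consider three conditions.

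- **(A1)** $I/\kappa\preceq\Phi(\omega)\preceq\kappa I$.
- **(A2)** $\|\Phi_k\|\le\kappa e^{-k/\kappa}$ for $k\ge0$.
- **(A3)** $\sigma_r(H_2(\Phi))\ge1/\kappa$, where $H_2(\Phi)=\begin{pmatrix}\Phi_0&\Phi_1\\ \Phi_1&\Phi_2\end{pmatrix}$.

Every stable system (1) with nonsingular noises satisfies (A1) and (A2) for some $\kappa$. Condition (A3) measures observability and controllability. It holds for some $\kappa$ exactly when $\Phi_2-\Phi_1\Phi_0^{-1}\Phi_1$ has rank $n$. This is generic for $n\le p$, which includes the case $n=p$ considered in [1].

For any other system, (A3) holds after grouping $k\ge r$ consecutive observations into one. Indeed, the grouped Hankel matrix is $(\Phi_{t-u})_{t\ge0,\,u<k}$, of rank at most $kp+n$. By Cayley–Hamilton, $(\Phi_j)_{j\ge0}$ obeys a scalar recursion of length $r$. So the rows $t<2k$ span the row space and the columns $u\ge-k$ span the column space.

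**The fitted model.** We fit (1) with $m\ge n$ latent variables and unrestricted matrices and noise covariances. Put $N=p+m$ and $y_t=(x_t,z_t)$. The model is then a general stable autoregression $y_{t+1}=My_t+e_t$ with nonsingular noise.

It is determined by the covariance matrix $\Gamma$ of $(y_0,y_1)$. It is also determined by its inverse spectral density $J$, which is an arbitrary positive definite trigonometric polynomial of degree one with real coefficients. Let $\Psi$ be the spectral density of $x$ under the model. The error is
$$L=\mathcal D(\Phi,\Psi^{-1}).$$

We write $a\lesssim b$ or $a=O(b)$ for a bound up to a factor $(N\kappa)^C$, with $C$ absolute. We write $\asymp$ for a two-sided bound. Between symmetric matrices these symbols refer to the semidefinite order.

**Sample covariances.** As in [1], the data enter only through sample covariances:
$$\hat\Phi_k=\frac{\rho^k}{T-k}\sum_{t=1}^{T-k}x_{t+k}x_t^\top\quad(0\le k\le\ell),\qquad \hat\Phi_k=0\quad(k>\ell),\qquad\hat\Phi_{-k}=\hat\Phi_k^\top .$$
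Except in Theorem 2, we take $\rho=1$ and $\ell=\lceil\kappa\log T\rceil$. By Isserlis' formula and (A1), each entry has variance $O(1/T)$ when $\ell\le T/2$. Hence (A2) and Markov's inequality give, with probability at least $0.99$,
$$\delta:=\sum_k(1+|k|)\,\|\hat\Phi_k-\Phi_k\|\lesssim \frac{\log^2T}{\sqrt T}.\tag{2}$$
This is the only use of Gaussianity of the data.

Put $\hat L=\mathcal D(\hat\Phi,\Psi^{-1})$ and $\Delta=\hat\Phi-\Psi$. We rescale $x$ so that $\hat\Phi_0=I$, which changes all constants only polynomially.

## IV. System Equations

### A. The tempered step

Let $0\le\tau\le1$. The parameter is $\theta=(J,R)$, where the constant matrix $R\succ0$ is the precision of a memoryless reference model. Define
$$K=(J+\tau R)_{zz},\qquad W=-K^{-1}(J+\tau R)_{zx},\qquad \Omega=(J+\tau R)_{xx}-W^*KW .$$

The **E-step** forms the completed spectral density
$$\Xi=\begin{pmatrix}I\\W\end{pmatrix}\hat\Phi\begin{pmatrix}I\\W\end{pmatrix}^{*}+\begin{pmatrix}0&0\\0&(1+\tau)K^{-1}\end{pmatrix}.\tag{3}$$
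That is, it imputes $z$ from the geometric mixture of the model and the reference with weights $1:\tau$.

The **M-step** returns the autoregression $J'$ with the same covariances as $\Xi$ at lags $0$ and $1$, which is the least-squares fit. It also sets $R'=\Xi_0^{-1}$. For $\tau=0$ these steps are ordinary EM. Each step requires a Riccati equation, linear matrix equations and sums over $\ell$ lags. We count steps and assume that they are computed exactly.

**Lemma 1.** Let $\mathcal G(\theta)$ be the minimum of $\mathcal D(\Xi,J)+\tau\mathcal D(\Xi,R)$ over densities with $\Xi_{xx}=\hat\Phi$. Then
$$\mathcal G=-\int\log\det J-\tau\log\det R+\int\operatorname{tr}(\Omega\hat\Phi)+(1+\tau)\int\log\det K+\text{const}.\tag{4}$$
Moreover $\mathcal G\ge\hat L$, with equality for $\tau=0$, and
$$\mathcal G(\theta)-\mathcal G(\theta')\ge\mathcal D(J'^{-1},J)+\tau\mathcal D(R'^{-1},R).\tag{5}$$

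*Proof.* Describe $\Xi$ by the regression $W'$ of $z$ on $x$ and the residual density $\Sigma$. The terms that depend on them are
$$\int\operatorname{tr}\big[K(W'-W)\hat\Phi(W'-W)^*+K\Sigma\big]-(1+\tau)\int\log\det\Sigma .$$
So (3) is the minimizer, which gives (4) and the comparison with $\hat L$. Moment matching gives $\mathcal D(\Xi,J)=\mathcal D(\Xi,J')+\mathcal D(J'^{-1},J)$, and likewise for $R$. This proves (5). ∎

**Definition.** A parameter produced by an M-step is *$\eta$-stalled* if the next step satisfies $(1-\eta)\Gamma\preceq\Gamma'\preceq(1+\eta)\Gamma$.

For a parameter produced by an M-step, the chain rule for relative entropy shows that the right side of (5) is at least $\tau\mathcal D(\Gamma',\Gamma^{-1})$. Thus, for $\eta\le1$,
$$\theta\text{ not stalled}\quad\Longrightarrow\quad\mathcal G(\theta)-\mathcal G(\theta')\ge\tau\eta^2/4.\tag{6}$$

### B. Forward and backward equations

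Fix a parameter produced by an M-step, so that $R^{-1}=\operatorname{Cov}(y_0)$ and $\Delta_0=\Delta_1=0$. The EM step commutes with invertible changes of coordinates $z\mapsto T_1z+T_2x$, and $\mathcal G$ is invariant under them. Choose coordinates in which
$$\operatorname{Cov}(z_0,x_0)=0,\qquad\int K^{-1}=I,$$
and put $P=\operatorname{Cov}(z_0)$. Then $K=J_{zz}+\tau P^{-1}$.

Add to the model fictitious observations $h_t=\tau P^{-1}z_t+\nu_t$, with independent $\nu_t\sim N(0,\tau P^{-1})$. The conditional mean of $z$ given $(x,h)$ is $\hat z=Wx+K^{-1}h$. The residual $\xi=z-\hat z$ is independent of $(x,h)$ and has density $K^{-1}$. It is therefore a first-order autoregression, with $\mathbb E\,\xi_k\xi_0^\top=F^k$ for $k\ge0$ and $\|F\|<1$.

With $\Lambda_1=(I-F^\top F)^{-1}$ and $\Lambda_2=(I-FF^\top)^{-1}$, we have
$$K=(I-Fe^{-i\omega})^*\Lambda_2(I-Fe^{-i\omega})=(I-F^\top e^{i\omega})^*\Lambda_1(I-F^\top e^{i\omega}).\tag{7}$$
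Since $KW$ has degree one, there are matrices $U,V$ with $W_k=F^{k-1}V$ and $W_{-k}=(F^\top)^{k-1}U$ for $k\ge1$. Hence
$$\hat z_t=f_t+h_t+b_t+W_0x_t,\qquad f_{t+1}=F\bar f_t+Vx_t,\qquad b_{t-1}=F^\top\bar b_t+Ux_t,\tag{8}$$
where $\bar f=f+h$ and $\bar b=b+h$. Time reversal exchanges $(f,F,V,\Lambda_1)$ with $(b,F^\top,U,\Lambda_2)$.

For linear functions of $(x,h)$ we use two covariances:

- $[u,v]$ is the covariance under the model;
- $\langle u,v\rangle$ is the covariance when $x$ has density $\hat\Phi$ and $h=0$.

**Lemma 2.** There are $\mathcal C,\mathcal O\succeq0$ such that under the model, up to linear functions of $x_0$,
$$f_0=\mathcal Cz_0+\nu_f,\qquad b_0=\mathcal Oz_0+\nu_b .$$
Here $y_0,\nu_0,\nu_f,\nu_b$ are independent, $\operatorname{Cov}\nu_f=\mathcal C$, $\operatorname{Cov}\nu_b=\mathcal O$, and
$$(1+\tau)P^{-1}+\mathcal C+\mathcal O=I.\tag{9}$$
If $u$ is linear in $(x_{\ge0},h_{\ge1})$ and $v$ is linear in $(x_{\le0},h_{\le-1})$, then
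$$\sigma_{p+j}([u,v])\le\|[u,u]\|^{1/2}\,\|[v,v]\|^{1/2}\,\|P\|^{2/3}\,\sigma_j(\mathcal OP\mathcal C)^{1/3}.\tag{10}$$

*Proof.* Define $\mathcal C$ and $\mathcal O$ by regression on $y_0$. Independence follows from the Markov property. Since $\xi_0$ is uncorrelated with $x_0$,
$$\xi_0=(I-\mathcal C-\mathcal O-\tau P^{-1})z_0-\nu_f-\nu_b-\nu_0 .$$
The identity $\operatorname{Cov}(\xi_0,z_0)=I$ gives (9).

Let $u$ have regression coefficient $c$ on $z_0$ and residual $\nu_u$. From $\operatorname{Cov}(u,\xi_0)=0$ we get $c=\operatorname{Cov}(\nu_u,\nu_b)$. Taking $u=b_0$ gives $\mathcal O=\operatorname{Cov}\nu_b$. In general it follows that $c=\tilde c\,\mathcal O^{1/2}$ with $\|\tilde c\|^2\le\|[u,u]\|$. The same holds for the past, with $\mathcal C$ in place of $\mathcal O$.

Thus $[u,v]$ is a matrix of rank at most $p$ plus $\tilde c_uB\tilde c_v^\top$, where $B=\mathcal O^{1/2}P\mathcal C^{1/2}$. Finally,
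$$B^\top BB^\top=\mathcal C^{1/2}P(\mathcal OP\mathcal C)P\mathcal O^{1/2},$$
so $\sigma_j(B)^3\le\|P\|^2\sigma_j(\mathcal OP\mathcal C)$. ∎

The singular values of $\mathcal OP\mathcal C$ therefore measure how many latent variables the model uses.

**Lemma 3.** Put $s=(\bar f_0,\bar b_1,x_0,x_1)$ and
$$\Lambda=\begin{pmatrix}\Lambda_1&-F^\top\Lambda_2\\-\Lambda_2F&\Lambda_2\end{pmatrix}\oplus0,\qquad E=\langle s,s\rangle-[s,s]+\tau\Lambda.\tag{11}$$
There is a linear function of $(y_0,y_1)$ whose covariance is $[s,s]+\Lambda$ under $\Gamma$ and $[s,s]+\Lambda+E$ under $\Gamma'$. The block of $E$ indexed by $(x_0,x_1)$ vanishes. With subscripts $f,x$ referring to $\bar f_0,x_0$, we have the *balance equation*
$$\begin{aligned}\tau(\Lambda_1-F\Lambda_1F^\top)={}&\tau\big((1+\tau)P^{-1}+2\mathcal C\big)\\&+E_{ff}-FE_{ff}F^\top-FE_{fx}V^\top-VE_{xf}F^\top .\end{aligned}\tag{12}$$

*Proof.* The nonzero block of $\Lambda$ is the inverse covariance of $(\xi_0,\xi_1)$. Apply it to
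$$(z_0-W_0x_0-Ux_1,\ \ z_1-W_0x_1-Vx_0)$$
and append $(x_0,x_1)$. By (8), the result is $s$ plus independent noise. That noise has covariance $\Lambda$ under the model and $(1+\tau)\Lambda$ under (3). The stated block of $E$ vanishes because $\Delta_0=\Delta_1=0$.

By stationarity, $\langle\bar f_0,\bar f_0\rangle=\langle f_1,f_1\rangle$. By stationarity and Lemma 2,
$$[\bar f_0,\bar f_0]-[f_1,f_1]=[f_0,h_0]+[h_0,f_0]+[h_0,h_0]=2\tau\mathcal C+\tau(1+\tau)P^{-1}.$$
Substituting $f_1=F\bar f_0+Vx_0$ and (11) gives (12). ∎

## V. Algorithm and Main Results

### A. Learning Algorithm

To *whiten* a model is to change the coordinates of $z$ so that $\operatorname{Cov}(y_0)=I$. A whitened model is determined by its matrix $M$, and $\|M\|<1$. Let $\Pi=(I_p\ \ 0)$.

> **Algorithm 1.** The parameters are $\varepsilon_0$, $\tau$, $t_0$ and $\eta=t_0^{-8}$.
>
> Take one tempered step from the initial model, with $R=\operatorname{Cov}(y_0)^{-1}$. Then repeat the following round.
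>
> 1. Whiten the model.
> 2. If it is $\eta$-stalled and $\hat L\le\varepsilon_0$, return it.
> 3. If it is $\eta$-stalled and $\hat L>\varepsilon_0$, perturb it.
> 4. Take $t_0$ tempered steps.

We consider two perturbations.

**Jitter.** Add to $(J_0,J_1,R)$ a uniformly random vector from the Euclidean ball of radius $\eta$, keeping $J_0$ and $R$ symmetric.

**Recycling,** with parameters $\gamma$ and $a$. Consider the two Gramians
$$\sum_{k\ge0}M^k\Pi^\top\Pi(M^\top)^k,\qquad\sum_{k\ge0}(M^\top)^k\Pi^\top\Pi M^k .$$
Choose one of them and a two-dimensional subspace of the $z$ coordinates so that the trace of the restriction is smallest. Let $\tilde M$ be the compression of $M$ to the orthogonal complement of that subspace.

Draw $i,j\le p$, a sign, and a point $\zeta$ on the circle $|\zeta|=1-\gamma$, independently and uniformly. Let $A_\zeta$ be the real $2\times2$ matrix of multiplication by $\zeta$. Propose the whitened model
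$$M'=\begin{pmatrix}\tilde M&\pm a\,\Pi^\top e_ie_1^\top\\ a\,e_1e_j^\top\Pi&A_\zeta\end{pmatrix},\qquad R=I,$$
and accept it if it lowers $\mathcal G$.

### B. Global Convergence

Let $0<\varepsilon\le1/2$. All tuning parameters are fixed powers of $\lceil N\kappa/\varepsilon\rceil$, with absolute exponents determined in the proofs. Let $\kappa_0\ge2$ be such that the initial model satisfies $I/\kappa_0\preceq J\preceq\kappa_0I$. Below, $C$ is an absolute constant.

**Theorem 1.** *Assume (A1)–(A3), $m\ge n$ and $T\ge(N\kappa/\varepsilon)^C$. With probability at least $0.99$ over the data, the following hold for every initial model.*

*(a) Algorithm 1 with jitter returns a model with $L\le\varepsilon$. Its expected number of EM steps is at most $(N\kappa/\varepsilon)^C\log\kappa_0$.*

*(b) If $m=n$, then after $t$ further steps of ordinary EM,*
$$L\le(N\kappa)^C\left(e^{-t/(N\kappa)^C}+\frac{\log^4T}{T}\right).$$

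In particular, take $m=n$ and $\varepsilon=1/2$. Then $\operatorname{poly}(N,\kappa)\log(\kappa_0T)$ expected steps suffice for error $\operatorname{poly}(N,\kappa)\log^4T/T$.

**Theorem 2.** *Assume only (A1), and let $m\ge n+3$ and $T\ge(N\kappa/\varepsilon)^C$. Form $\hat\Phi$ with $\rho=e^{-\varepsilon_0}$ and $\ell=\lceil\varepsilon_0^{-1}\log T\rceil$. Then the conclusion of Theorem 1(a) holds for Algorithm 1 with recycling.*

Theorem 2 allows any relation between $n$ and $p$, without grouping. Poles may be arbitrarily close to the unit circle, and Hankel singular values may be arbitrarily small. Both theorems are proved in the Appendix.

## VI. Conclusion

A lightly modified EM algorithm learns a partially observed linear system from any initial model, with polynomial sample and iteration complexity. Several questions remain.

- The global phase uses tempering and perturbations. We do not prove global convergence of unmodified EM.
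- The exponents are large and have not been optimized. We report no experiments, and we do not analyze rounding errors.
- The fitted matrices are unrestricted. Sparsity constraints as in [1], or the constraint $B=D=0$, change the fixed-point equations and need a separate analysis.

## Appendix: Proofs of the Theorems

Throughout, (A1) and (A2) hold, $\eta\le\tau^3$, $\delta\le\tau$, and $\tau$ is small. "Small" means at most $(N\kappa)^{-C}$ for a sufficiently large absolute $C$. Hidden constants never depend on $\tau$, $\eta$ or $\delta$. In particular, $\hat\Phi\asymp I$ and $\sum_k(1+|k|)\|\hat\Phi_k\|\lesssim1$.

### A. Tools

**(T1)** If $H(G)$ has rank at most $N$ and norm $O(1)$, then $\sum_{k\ge0}\|G_k\|\lesssim1$ and $\sum_{k\ge0}k\|G_k\|^2\lesssim1$.

The second sum is at most $\|H(G)\|_F^2$. For the first, the singular value decomposition gives $G_{i+j}=O_iR_j$ with $\sum\|O_i\|_F^2=\sum\|R_j\|_F^2\le N\|H(G)\|$. Take $i=\lfloor k/2\rfloor$, $j=\lceil k/2\rceil$ and apply Cauchy–Schwarz.

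**(T2)** If $\sum|k|\|G_k\|^2\lesssim1$ and $\|G_k\|\lesssim(1+|k|)e$ with $e\le1$, then $\int\|G\|^2\lesssim\sqrt e$. To see this, split Parseval's sum at $|k|=e^{-1/2}$.

**(T3)** If $\Phi',\Phi''\asymp I$, then $\mathcal D(\Phi',\Phi''^{-1})\asymp\int\|\Phi'-\Phi''\|^2$. If also $\sup\|\Phi'-\Phi''\|\le d$, then for every $\Psi\succ0$ and $0<t\le1/2$,
$$\mathcal D(\Phi',\Psi^{-1})\lesssim\int\|\Phi'-\Phi''\|^2+(1+d/t)\,\mathcal D(\Phi'',\Psi^{-1})+dt .$$
Indeed, the left side equals
$$\mathcal D(\Phi',\Phi''^{-1})+\mathcal D(\Phi'',\Psi^{-1})+\int\operatorname{tr}\big[(\Phi'-\Phi'')(\Psi^{-1}-\Phi''^{-1})\big].$$
Apply $t|\lambda-1|\le\lambda-1-\log\lambda+t^2$ to the eigenvalues of $\Phi''\Psi^{-1}$. In particular, $L\lesssim\hat L+\delta^2$ for every model.

We also use two published results.

**Balanced truncation** [24]. Let $G_k$ decay exponentially and let $H(G)$ have rank at most $N$. For each $j$ there is an exponentially decaying real sequence $G'_k$ with $\operatorname{rank}H(G')<j$ and
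$$\sup_{|\zeta|\le1}\Big\|\sum_{k\ge0}(G_k-G'_k)\zeta^k\Big\|\le2N\sigma_j(H(G)).$$

**Von Neumann's inequality** [25]. If $\|F\|<1$ and $\phi$ is analytic in the unit disc, then $\|\phi(F)\|\le\sup_{|\zeta|<1}|\phi(\zeta)|$.

### B. Stalled models are well conditioned

Define
$$Q_f=\sum_{k\ge0}F^kVV^\top(F^\top)^k,\qquad Q_b=\sum_{k\ge0}(F^\top)^kUU^\top F^k,$$
so that $\langle f_0,f_0\rangle\asymp Q_f$ and $\langle b_0,b_0\rangle\asymp Q_b$. Put $\bar{\mathcal C}=\mathcal C+\tau P^{-1}$ and $\bar{\mathcal O}=\mathcal O+\tau P^{-1}$.

By Lemma 2, $\bar f_0$ equals $\bar{\mathcal C}z_0$ plus independent noise of covariance $\bar{\mathcal C}$, up to a linear function of $x_0$. By (9), $\bar{\mathcal C},\bar{\mathcal O}\preceq I\preceq P$.

**Lemma 4.** At a stalled parameter, $P$, $Q_f$, $Q_b$, $U^\top\Lambda_1U$, $V^\top\Lambda_2V$, $\tau\Lambda$ and $[s,s]$ are all $O(1)$, and $E=O(\tau^2)$. Moreover,
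$$\Lambda_1-F\Lambda_1F^\top\asymp I,\qquad\Lambda_2-F^\top\Lambda_2F\asymp I,\qquad\Lambda_1\asymp\Lambda_2.\tag{13}$$

*Proof.* Let $\Sigma=[s,s]+\Lambda$. Lemma 3 gives $-\eta\Sigma\preceq E\preceq\eta\Sigma$, and therefore
$$\langle s,s\rangle+\tfrac\tau2\Lambda\preceq2[s,s],\qquad\Sigma\preceq2\langle s,s\rangle+4\Lambda.\tag{14}$$

*Step 1: the product of the Gramians.* Let $u$ be the residual of $b_0$ after regression on $(\bar f_0,x_0)$ under the model. By (9), the conditional covariance of $z_0$ given these variables is $(P^{-1}+\bar{\mathcal C})^{-1}=(I-\mathcal O)^{-1}$. Hence
$$[u,u]=\mathcal O+\mathcal O(I-\mathcal O)^{-1}\mathcal O=\mathcal O(I-\mathcal O)^{-1}.$$
The variable $u$ is linear in $s$, and it has the same coefficients on $x_1,x_2,\dots$ as $b_0$. So $\langle u,u\rangle\gtrsim Q_b$. By (14) and time reversal,
$$Q_b\lesssim\mathcal O(I-\mathcal O)^{-1},\qquad Q_f\lesssim\mathcal C(I-\mathcal C)^{-1}.\tag{15}$$

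By (9), $I-\mathcal C\succeq\mathcal O+eI$ for some $e>0$. Thus $\mathcal C(I-\mathcal C)^{-1}\preceq(I-\mathcal O)(\mathcal O+eI)^{-1}$, and (15) gives $\operatorname{tr}(Q_bQ_f)\lesssim1$. This trace is the squared Frobenius norm of the Hankel matrix of $U^\top F^kV$. By (T1),
$$\operatorname{tr}(U^\top Q_fU)\lesssim1,\qquad\sum_k\|U^\top F^kV\|\lesssim1.\tag{16}$$

*Step 2: reduction to one quantity.* Let
$$\mu=1+\operatorname{tr}(U^\top\Lambda_1U)+\operatorname{tr}(V^\top\Lambda_2V).$$
Then $UU^\top\preceq\mu(I-F^\top F)$, and telescoping gives $Q_b\preceq\mu I$. Likewise $Q_f\preceq\mu I$.

Since $\Gamma\preceq2\Gamma'$, the matrix $P$ is at most twice the covariance of $z_0-W_0x_0$ under (3). So $P=O(\mu)$. Applying (14) to the residual of $\bar f_0$ on $x_0$ gives $\tau\Lambda_1\preceq4(\bar{\mathcal C}+\bar{\mathcal C}P\bar{\mathcal C})$. With time reversal, this gives $\tau\Lambda=O(\mu)$.

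*Step 3: the balance equation.* Take the trace of (12) against $Q_b$. Since $Q_b-F^\top Q_bF=UU^\top$,
$$\begin{aligned}\tau\operatorname{tr}(U^\top\Lambda_1U)={}&\tau\operatorname{tr}\big[Q_b((1+\tau)P^{-1}+2\mathcal C)\big]+\operatorname{tr}(U^\top E_{ff}U)\\&-2\sum_{k\ge0}\operatorname{tr}\big[(U^\top F^kV)^\top U^\top F^{k+1}E_{fx}\big].\end{aligned}$$
By (9), $(1+\tau)P^{-1}+2\mathcal C\preceq2(I-\mathcal O)$. So (15) bounds the first term by $O(\tau)$.

By (14), $\Sigma_{ff}\lesssim Q_f+\Lambda_1$, so the second term is $O(\eta\mu)$. Since $\Sigma_{xx}=I$,
$$\|U^\top F^{k+1}E_{fx}\|\lesssim\eta\big(1+\|U\|^2\|\Lambda_1\|\big)^{1/2}\lesssim\eta\mu\tau^{-1/2}.$$
By (16), the sum obeys the same bound. Adding the time-reversed estimate gives
$$\mu\lesssim1+\eta\tau^{-3/2}\mu\le1+\tau^{3/2}\mu .$$
Hence $\mu\lesssim1$.

Now $\Sigma=O(1/\tau)$, so $E=O(\tau^2)$, and (11) bounds $[s,s]$. Equation (12) and its time reversal give the first two parts of (13). The third follows from $\Lambda_2=I+F\Lambda_1F^\top$ and $\Lambda_1,\Lambda_2\succeq I$. ∎

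Call a matrix $X$ *tame* if $\|\Lambda_1^{1/2}X\|\lesssim1$. At a stalled parameter, $U$ and $V$ are tame. By (13), if $X$ is tame then so are $F^kX$ and $(F^\top)^kX$, uniformly in $k$.

Summing (13) gives $\sum_k\|F^kX\|_F^2\lesssim1$, and the terms of this sum decrease. The same holds for $F^\top$. Thus, for tame $X$,
$$\|F^kX\|+\|(F^\top)^kX\|\lesssim(k+1)^{-1/2},\qquad\|\tau\Lambda_1X\|\lesssim\sqrt\tau.\tag{17}$$

Expand $f_0$ and $b_0$ by (8) and use $\sum(1+|k|)\|\hat\Phi_k\|\lesssim1$. This shows that $\langle f_0,x_t\rangle$, $\langle b_0,x_t\rangle$, $\langle f_0,b_0\rangle$ and $\langle b_0,f_0\rangle$ are tame, uniformly in $t$. Comparing $\operatorname{Cov}(z_0,x_0)$ under $\Gamma$ and $\Gamma'$ gives $W_0=-\langle f_0+b_0,x_0\rangle+O(\eta)$. So $W_0$ is tame too.

**Lemma 5.** A whitened stalled model satisfies $1-\|M\|\gtrsim1/\|\Lambda_1\|\gtrsim\tau$ and
$$\Pi^\top\Pi\lesssim I-M^\top M,\qquad\Pi^\top\Pi\lesssim I-MM^\top.\tag{18}$$
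Any whitened model satisfying (18) has $\Psi\asymp I$ and $\|H(\Psi)\|\lesssim1$, and both Gramians of Section V are $O(1)$.

*Proof.* The quantities $\int\operatorname{tr}(J\Xi)$ and $\operatorname{tr}(R\Xi_0)$ are expectations under $\Gamma'$ of nonnegative quadratic forms. Each has expectation $N$ under $\Gamma$. Therefore
$$\int\operatorname{tr}(\Omega\hat\Phi)\le\int\operatorname{tr}\big((J+\tau R)\Xi\big)\le4N .$$
Also,
$$W=(I-Fe^{-i\omega})^{-1}Ve^{-i\omega}+W_0+(I-F^\top e^{i\omega})^{-1}Ue^{i\omega}.\tag{19}$$
By (7) and tameness, $W^*KW=O(1)$. Hence $\int J_{xx}=O(1)$. In addition, $J_{zz}\preceq K=O(\|\Lambda_1\|)$. These bounds survive whitening because $P\asymp I$.

In whitened coordinates,
$$J_0=(I-MM^\top)^{-1}+(I-M^\top M)^{-1}-I,$$
which dominates each of the two inverses. This proves the bound on $\|M\|$ and (18).

Now assume only (18). Telescoping bounds both Gramians. Since $\Psi_k=\Pi M^k\Pi^\top$, we get $\|H(\Psi)\|\lesssim1$, and (T1) gives $\Psi\lesssim I$. The formula for $J_0$ gives $\Psi^{-1}\preceq J_{xx}\preceq2(J_0)_{xx}\lesssim I$. ∎

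The next lemma shows that a stalled model uses at most $n$ latent variables.

**Lemma 6.** At a stalled parameter, $\tau\Lambda=O(\tau^{1/18})$. The matrix
$$Y=\langle b_0,f_0\rangle-\langle b_0,x_0\rangle\langle x_0,f_0\rangle$$
is tame and equals $\mathcal OP\mathcal C+O(\tau^{1/18})$. Moreover, $\sigma_{n+1}(\mathcal OP\mathcal C)\lesssim\tau^{1/18}$.

*Proof.* Tameness was shown above. Let $Z=\tau\Lambda_1$. Since $b_0=F^\top\bar b_1+Ux_1$ and $F^\top\Lambda_2F=\Lambda_1-I$, equation (11) and Lemma 2 give
$$Y=\mathcal OP\mathcal C+Z+O(\tau).\tag{20}$$

We first bound $ZPY$. Comparing $\operatorname{Cov}(z_0)$ under $\Gamma$ and $\Gamma'$ gives
$$P=(1+\tau)I+\langle f_0,f_0\rangle+\langle b_0,b_0\rangle+(\text{a tame matrix}).$$
For every $j\ge1$,
$$\langle f_0,f_0\rangle=\sum_{k<j}\langle f_0,x_{-1-k}\rangle V^\top(F^\top)^k+\langle f_0,f_{-j}\rangle(F^\top)^j .$$
By (17), $\|Z\langle f_0,f_0\rangle Y\|\lesssim j\sqrt\tau+j^{-1/2}$. The same holds with $b$ in place of $f$. Taking $j=\lceil\tau^{-1/3}\rceil$ gives $ZPY=O(\tau^{1/6})$.

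Let $\lambda$ be the largest eigenvalue of $PZ$, so that $\|Z\|\le\lambda\lesssim1$. Let $v$ be a corresponding unit left eigenvector. Then $\lambda v^\top PY=v^\top PZPY$, and (20) yields
$$\lambda\,v^\top(B\mathcal C+\lambda I)=O(\tau^{1/6}),\qquad B=P\mathcal OP\succeq0 .$$
On the other hand,
$$(B\mathcal C+\lambda I)^{-1}=\lambda^{-1}\Big(I-B\mathcal C^{1/2}(\mathcal C^{1/2}B\mathcal C^{1/2}+\lambda I)^{-1}\mathcal C^{1/2}\Big)=O(\lambda^{-2}).$$
Hence $\lambda^3\lesssim\tau^{1/6}$, which proves the first two claims.

Finally, replacing $\hat\Phi$ by $\Phi$ changes the conditional covariance $Y$ by $O(\delta)$. Under $\Phi$, the covariance between $(x_0,b_0)$ and $(x_0,f_0)$ has rank at most $p+n$. Its Schur complement therefore has rank at most $n$. ∎

### C. Stalled models are saddles or nearly optimal

In this subsection (A3) holds and the parameter is stalled.

**Lemma 7.** There is $\sigma_*\gtrsim1$, independent of $\tau$, with the following property. If $\sigma_n(\mathcal OP\mathcal C)\le\sigma_*$, then $-\lambda_{\min}(\nabla^2\mathcal G)\gtrsim\tau^2$.

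*Proof. Step 1: the second variation.* Given $\dot U$ and $\dot V$, define $\dot W$ by (19), with the same $F$ and zero constant term. By (7), $K\dot W$ has degree one. Consider the direction
$$\dot R=0,\qquad\dot J_{zz}=0,\qquad\dot J_{zx}=-K\dot W,$$
with $\dot J_{xx}$ chosen below. Let $\hat\Xi$ be the density of $(x,\hat z)$ under the model, so that $J^{-1}=\hat\Xi+(0\oplus K^{-1})$. Differentiating (4) twice gives
$$\nabla^2\mathcal G[\dot J]=\int\operatorname{tr}\big[(\hat\Xi\dot J)^2\big]-2\int\operatorname{tr}(\Delta\,\dot W^*K\dot W).\tag{21}$$

For two filters $W',W''$ of the form (19), the coefficient of $W'^*KW''$ at lag $k\ge2$ is $U'^\top F^{k-2}V''$. To check this, let $G=KW'$. The coefficient is $\sum_{|i|\le1}G_i^\top F^{k+i-1}V''$, and $U'=\sum_{|i|\le1}(F^\top)^{1+i}G_i$. Since $\Delta_0=\Delta_1=0$, the last term of (21) equals
$$-4\sum_{k\ge0}\operatorname{tr}\big(\Delta_{k+2}^\top\dot U^\top F^k\dot V\big).$$

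For the first term, substitute $\hat z=Wx+K^{-1}h$. In the variables $(x,h)$, the form $\dot J$ becomes
$$\begin{pmatrix}\dot J_{xx}-\dot W^*KW-W^*K\dot W&-\dot W^*\\-\dot W&0\end{pmatrix}.\tag{22}$$
Let $\mathcal Y=(\mathcal Y_x\ \ \mathcal Y_h)$ be the filter with output
$$u_t=\dot U^\top\big(\bar f_{t-1}-\mathbb E[\bar f_{t-1}\mid x_{t-1}]\big)+\dot V^\top\big(\bar b_{t+1}-\mathbb E[\bar b_{t+1}\mid x_{t+1}]\big),$$
where the expectations are under the model.

By (8), $\mathcal Y_h=\dot W^*$. Also, $\mathcal Y_x+\mathcal Y_x^*$ agrees with $\dot W^*KW+W^*K\dot W$ at all lags $|k|\ge2$. We can therefore choose $\dot J_{xx}$ of degree one so that (22) equals $-(\Pi^\top\mathcal Y+\mathcal Y^*\Pi)$. The first term of (21) is then at most
$$4\sup\|\Psi\|\;\mathbb E|u_0|^2\lesssim\operatorname{tr}(\dot U^\top\bar{\mathcal C}\dot U)+\operatorname{tr}(\dot V^\top\bar{\mathcal O}\dot V).$$
By (7) and Lemma 4, $\|\dot J\|\lesssim\tau^{-1}(\|\dot U\|+\|\dot V\|)$.

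Put $g(\zeta)=\sum_{k\ge0}\Delta_{k+2}\zeta^k$. For unit vectors $w,w'$ and real $\alpha,\beta$, take $\dot U=\alpha we_i^\top$ and $\dot V=\beta w'e_j^\top$. Then, with $C_1\lesssim1$,
$$\nabla^2\mathcal G[\dot J]\le C_1\big(\alpha^2w^\top\bar{\mathcal C}w+\beta^2w'^\top\bar{\mathcal O}w'\big)-4\alpha\beta\,w^\top g_{ij}(F)w'.\tag{23}$$

*Step 2: the cross term can be made large.* Let $e=\sigma_*^{1/3}+\delta$. By (10) and Lemma 5, $\sigma_r(H(\Psi))\lesssim e$. Balanced truncation gives a sequence $G'$ of Hankel rank below $r$ whose generating function is uniformly within $O(e)$ of that of $\Psi$.

The first two block columns of $H(G')$ have a kernel of dimension at least $2p-r+1$. This kernel meets the $r$-dimensional row space of $H_2(\Phi)$ in a unit vector $(v_0,v_1)$. Put
$$d_k=\Phi_kv_0+\Phi_{k+1}v_1,\qquad d(\zeta)=\sum_{k\ge0}d_k\zeta^k .$$
Uniformly on the closed disc,
$$d(\zeta)=\zeta\,g(\zeta)(\zeta v_0+v_1)+O(e).$$
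In particular $d_0=O(e)$. By (A3), $|d_1|\ge1/(2\kappa)$ once $e$ is small.

Since $H_2(\Phi)$ and $H(\Phi)$ have equal rank,
$$\Phi_{k+2}=A_1\Phi_{k+1}+A_2\Phi_k\quad(k\ge0),\qquad(A_2\ \ A_1)=(\Phi_2\ \ \Phi_3)H_2(\Phi)^+=O(1).$$
Consequently $(I-A_1\zeta-A_2\zeta^2)d(\zeta)=d_0+(d_1-A_1d_0)\zeta$. Divide by $\zeta$ on the unit circle and apply the maximum principle. This gives
$$\phi(\zeta):=\frac{d_1^\top}{|d_1|^2}(I-A_1\zeta-A_2\zeta^2)\,g(\zeta)(\zeta v_0+v_1)=1+O(e).$$

Here $\phi=\sum_{ij}q_{ij}g_{ij}$, with real polynomials $q_{ij}$ of degree at most three and coefficients $O(1)$. For small $e$, von Neumann's inequality gives $w^\top\phi(F)w\ge1/2$ for every unit $w$. So for every unit $w$ there are $i,j$ and a unit $w'$ with
$$w^\top g_{ij}(F)w'\ge c_1\gtrsim1 .$$
The same holds with $w'$ prescribed instead of $w$. The constants $c_1$ and $C_1$ do not depend on $\sigma_*$.

*Step 3: conclusion.* Since $m\ge n$ and $P\succeq I$,
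$$\lambda_{\min}(\mathcal O)\lambda_{\min}(\mathcal C)\le\sigma_n(\mathcal OP\mathcal C)\le\sigma_* .$$
Suppose $w^\top\mathcal Cw\le\sqrt{\sigma_*}$ for a unit $w$; the other case is symmetric. With $\alpha=1$ and $\beta=c_1/C_1$, (23) is at most
$$C_1(\sqrt{\sigma_*}+\tau)-3c_1^2/C_1 .$$
This is at most $-c_1^2/C_1$ when $\sigma_*$ and $\tau$ are small. Since $\|\dot J\|\lesssim1/\tau$, the lemma follows. ∎

**Lemma 8.** If $\sigma_n(\mathcal OP\mathcal C)\ge\sigma_*$, then $\hat L\lesssim\tau^{1/108}$.

*Proof.* For $k\ge0$, consider the covariance between $(x_k,b_k)$ and $(x_0,f_0)$. Call it $X_k$ under the true law with $h=0$, and $\tilde X_k$ under the model. These matrices are $O(1)$, and their upper left blocks are $\Phi_k$ and $\Psi_k$.

The model covariances of $h_0,h_1$ with $s$ and with each other are $O(\tau)$. Hence (11) gives
$$\|X_j-\tilde X_j\|\lesssim\tau\|\Lambda\|+\|E\|+\delta\qquad(j=0,1),\tag{24}$$
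which is $O(\tau^{1/18})$ by Lemmas 4 and 6.

The Schur complement of the upper left block of $\tilde X_0$ is $\mathcal OP\mathcal C$. So $\sigma_r(\tilde X_0)\gtrsim1$, and then $\sigma_r(X_0)\gtrsim1$. The block matrix $(X_{i+j})$ is a covariance between functions of $x_{\ge0}$ and functions of $x_{\le0}$, so it has rank at most $r$. This rank is attained by $X_0$, and therefore
$$X_{i+j}=X_iX_0^+X_j .$$
With $\mathsf A=X_1X_0^+$, we get $X_{k+1}=\mathsf AX_k$ and $\mathsf A^j=X_jX_0^+=O(1)$ for all $j\ge1$.

Let $e=\tau^{1/54}$. By (10) and Lemma 6, for every $k$ the matrix
$$\begin{pmatrix}\tilde X_0&\tilde X_k\\ \tilde X_1&\tilde X_{k+1}\end{pmatrix}$$
is within $O(e)$ of a matrix $(B_{ij})$ of rank at most $r$. The block $B_{11}$ is within $O(e)$ of $X_0$. So it has rank exactly $r$, and $B_{11}^+=X_0^++O(e)$. The identity $B_{22}=B_{21}B_{11}^+B_{12}$ now gives $\tilde X_{k+1}=\mathsf A\tilde X_k+O(e)$.

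Since the powers of $\mathsf A$ are bounded, $\|\Psi_k-\Phi_k\|\lesssim(k+1)e$. Lemma 5 and (T1)–(T3) give $\hat L\lesssim\sqrt e$. ∎

### D. Proof of Theorem 1(a)

**Lemma 9.** Let $t_0$ be a sufficiently large fixed power of $N\kappa/\tau$. Suppose a whitened stalled parameter $\bar\theta$ satisfies the conclusion of Lemma 7. Then jitter followed by $t_0$ steps lowers $\mathcal G$ by at least $t_0^{-6}$ in expectation.

*Proof.* Write $\mathcal G=\varphi_1-\varphi_2$, where $\varphi_1=-\int\log\det J-\tau\log\det R$. The function $\varphi_2$ is convex, because the definition of $\mathcal G$ expresses it as a supremum of affine functions. The EM map $\mathcal T$ is determined by
$$\nabla\varphi_1(\mathcal T\theta)=\nabla\varphi_2(\theta).$$
At $\bar\theta$ we have $R=I$ and $\nabla\mathcal G=O(\eta)$. Lemma 5 gives $\tau^2I\lesssim J\lesssim\tau^{-1}I$.

Thus, on a ball around $\bar\theta$ of radius inverse-polynomial in $N\kappa/\tau$, the first three derivatives of $\varphi_1$ and $\varphi_2$ are polynomially bounded in $N\kappa/\tau$. So is $(\nabla^2\varphi_1)^{-1}$.

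Let $|\cdot|$ be the norm defined by $\nabla^2\varphi_1(\bar\theta)$. In this norm,
$$\mathsf A=\nabla^2\varphi_1(\bar\theta)^{-1}\nabla^2\varphi_2(\bar\theta)$$
is self-adjoint and positive semidefinite. Implicit differentiation gives $D\mathcal T(\theta)=\nabla^2\varphi_1(\mathcal T\theta)^{-1}\nabla^2\varphi_2(\theta)$. So there is $B=(N\kappa/\tau)^C$, independent of $t_0$, with the following properties whenever $|\theta-\bar\theta|+\eta\le1/B$:

- The norm $|\cdot|$ is within a factor $B$ of the Euclidean norm, and $\mathcal G$ is $B$-Lipschitz in the latter.
- $\lambda:=|\mathsf A|\ge1+1/B$.
- $|D\mathcal T(\theta)-\mathsf A|\le B(|\theta-\bar\theta|+\eta)$.
- $\mathcal G(\theta)-\mathcal G(\mathcal T\theta)\ge|\mathcal T\theta-\theta|^2/4$.

The last property holds because the right side of (5) is the Bregman divergence of $\varphi_1$.

Take $t_0$ to be a large power of $B$, and let $\mathcal B$ be the $|\cdot|$-ball of radius $t_0^{-2}$ around $\bar\theta$. On $\mathcal B$ we have $|D\mathcal T-\mathsf A|\le1/(3t_0)$.

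Suppose two trajectories remain in $\mathcal B$ for $t_0$ steps, and their starting points differ by a top eigenvector $v$ of $\mathsf A$. Their final distance is at least
$$\Big(2\lambda^{t_0}-\big(\lambda+\tfrac1{3t_0}\big)^{t_0}\Big)|v|\ge\tfrac12\lambda^{t_0}|v| .$$
This forces $|v|\le e^{-\sqrt{t_0}}$. So the starting points that remain in $\mathcal B$ meet every line in that direction in a set of Euclidean diameter at most $Be^{-\sqrt{t_0}}$. The parameter space has dimension at most $3N^2$, so the jitter lands among them with probability at most
$$3N^2Be^{-\sqrt{t_0}}/\eta\le1/2 .$$

A trajectory that leaves $\mathcal B$ travels at least $t_0^{-2}/2$ in at most $t_0$ steps. By Cauchy–Schwarz, it lowers $\mathcal G$ by at least $t_0^{-5}/16$. The jitter raises $\mathcal G$ by at most $B\eta\le t_0^{-7}$, and EM steps never raise it. The expected decrease is therefore at least $t_0^{-5}/32-t_0^{-7}\ge t_0^{-6}$. ∎

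We now choose the parameters, in this order.

1. Take $\varepsilon_0$ small enough that $\hat L\le\varepsilon_0$ and $\delta\le\varepsilon_0$ imply $L\le\varepsilon$, using (T3).
2. Take $\tau\le\varepsilon_0$ small enough that the bound in Lemma 8 is below $\varepsilon_0$.
3. Take $t_0$ as in Lemma 9.

By (2), a polynomial $T$ ensures $\delta\le\tau$ with probability at least $0.99$.

A stalled parameter with $\hat L>\varepsilon_0$ cannot satisfy the hypothesis of Lemma 8, so Lemmas 7 and 9 apply to it. Together with (6), this shows that each nonterminal round lowers $\mathcal G$ by at least $\tau\eta^2/4$ in conditional expectation.

The density $\Xi$ of the first E-step and its inverse are bounded by a polynomial in $N\kappa\kappa_0$. Since a memoryless model is a feasible choice of $J'$, after the first step we have
$$\mathcal G\le2\mathcal D(\Xi,\Xi_0^{-1})=2\Big(\log\det\Xi_0-\int\log\det\Xi\Big)\lesssim\log\kappa_0 .$$
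As $\mathcal G\ge0$, the expected number of rounds is $O(\tau^{-1}\eta^{-2}\log\kappa_0)$. Each round uses at most $t_0+1$ steps. ∎

### E. Proof of Theorem 1(b)

The returned model is stalled and has $\hat L\le\varepsilon_0$. For small $\varepsilon_0$, Lemma 5 and (T3) give $\sigma_r(H_2(\Psi))\ge3/(4\kappa)$. By (10), $\sigma_n(\mathcal OP\mathcal C)\gtrsim1$.

Since $m=n$, the tame matrix $Y$ of Lemma 6 is invertible with $Y^{-1}=O(1)$. Hence $\Lambda_1=O(1)$, and Lemma 5 gives $\Gamma\asymp I$. These constants depend on neither $\varepsilon_0$ nor $\tau$. So there is a ball of radius $\gtrsim1$ around this $\Gamma$ in which every model satisfies
$$\Gamma\asymp I,\qquad J\asymp I,\qquad\sigma_r(H_2(\Psi))\ge1/(2\kappa).$$

Consider an iterate of ordinary EM in the concentric ball of half the radius, and apply Section IV with $\tau=0$. The change of coordinates used there has condition number $O(1)$. The matrices $P,\Lambda,U,V,W_0$ are $O(1)$, and (10) again gives $\sigma_n(\mathcal OP\mathcal C)\gtrsim1$. Moreover,
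$$\Xi-J^{-1}=\begin{pmatrix}I\\W\end{pmatrix}\Delta\begin{pmatrix}I\\W\end{pmatrix}^*,$$
so that
$$d:=\|\Gamma'-\Gamma\|\lesssim\hat L^{1/2}\le\varepsilon_0^{1/2}.\tag{25}$$

Use the matrices $X_k$ and $\tilde X_k$ of Lemma 8. Lemma 3 gives $E=O(d)$, so (24) gives $X_j-\tilde X_j=O(d+\delta)$ for $j=0,1$. Both $X_0$ and $\tilde X_0$ have inverses of norm $O(1)$, and both block Hankel matrices have rank $N=r$. Hence
$$X_k=\mathsf A^kX_0,\qquad\tilde X_k=\tilde{\mathsf A}^k\tilde X_0,\qquad\mathsf A-\tilde{\mathsf A}=O(d+\delta),$$
where $\mathsf A=X_1X_0^{-1}$ and $\tilde{\mathsf A}=\tilde X_1\tilde X_0^{-1}$.

The sequences $F^k$, $M^k$ and $\Phi_k$ decay at rates $\gtrsim1$. So $\sum_k\|X_k\|$ and $\sum_k\|\tilde X_k\|$ are $O(1)$, as are $\sum_k\|\mathsf A^k\|$ and $\sum_k\|\tilde{\mathsf A}^k\|$. Telescoping $\mathsf A^k-\tilde{\mathsf A}^k$ gives $\sum_k\|\Phi_k-\Psi_k\|\lesssim d+\delta$.

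By (5) and (T3), the next loss $\hat L'$ satisfies $\hat L-\hat L'\gtrsim d^2$. Consequently, for some $1\le C_2\lesssim1$,
$$\hat L\le C_2(\hat L-\hat L'+\delta^2).$$
As long as $\hat L\ge2C_2\delta^2$, each step multiplies $\hat L$ by at most $1-1/(2C_2)$. By (25), these steps have total length $O(\sqrt{\varepsilon_0})$. So they stay in the smaller ball when $\varepsilon_0$ is small.

Once $\hat L<2C_2\delta^2$, this remains true by monotonicity. The bound $L\lesssim\hat L+\delta^2$ and (2) finish the proof. ∎

### F. Proof of Theorem 2

*Step 1: reduction to decaying covariances.* Let $\Phi^\rho_k=\rho^{|k|}\Phi_k$. This density has the same Hankel rank as $\Phi$. It satisfies (A1), being a Poisson average of $\Phi$. It satisfies (A2) with $\kappa'=1/\varepsilon_0\ge\kappa$. Since $\|H(\Phi)\|\le\kappa$,
$$\int\|\Phi-\Phi^\rho\|_F^2\le\varepsilon_0\sum_k|k|\,\|\Phi_k\|_F^2\le2r\kappa^2\varepsilon_0 .$$
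The sampling bound (2) holds with $\Phi^\rho,\kappa'$ in place of $\Phi,\kappa$.

Suppose $\hat L\le\varepsilon_0$ and $\delta\le\varepsilon_0$. Apply (T3) to $\Phi$ and $\hat\Phi$ with $t=\sqrt{\varepsilon_0}$. It gives $L\le(N\kappa)^C\sqrt{\varepsilon_0}$, which is at most $\varepsilon$ for a suitable $\varepsilon_0$.

From now on, replace $\Phi,\kappa$ by $\Phi^\rho,\kappa'$, so that $\varepsilon_0\gtrsim1$. Lemmas 4–6 apply, since they do not use (A3). By the round count in Appendix D, it suffices to show that recycling lowers $\mathcal G$ by $\gtrsim1$ in expectation at a stalled parameter with $\hat L>\varepsilon_0$. Below, $c>0$ is an absolute constant that may change from line to line.

*Step 2: the deletion is harmless.* By (10) and Lemma 6, $\sigma_{r+1}(H(\Psi))\lesssim\tau^c$. Let $G_c,G_o$ be the two Gramians of Section V. The nonzero singular values of $H(\Psi)$ are those of $G_o^{1/2}G_c^{1/2}$. Since $N-2\ge r+1$,
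$$\sigma_{N-1}(G_o^{1/2})\,\sigma_{N-1}(G_c^{1/2})\le\sigma_{N-2}(H(\Psi))\lesssim\tau^c .$$
So one Gramian is $O(\tau^c)$ on some plane. Both Gramians are $O(1)$ and dominate $\Pi^\top\Pi$. We may therefore project that plane onto the $z$ coordinates and keep such a bound.

Suppose the algorithm selects $G_c$; otherwise transpose. Let $\mathcal P$ be the orthogonal projection onto the complement of the deleted plane. Then $(I-\mathcal P)M^k\Pi^\top=O(\tau^c)$ for all $k$. By induction,
$$(\mathcal PM\mathcal P)^k\Pi^\top-M^k\Pi^\top=O(k\tau^c).$$
Compression preserves (18) and does not increase $\|M\|$. So Lemma 5 applies to the density $\tilde\Psi$ of the smaller model. By (T1) and (T2), its loss $\tilde L=\mathcal D(\hat\Phi,\tilde\Psi^{-1})$ satisfies
$$\tilde L=\hat L+O(\tau^c)\gtrsim1 .$$
Also, $\tilde\Delta=\hat\Phi-\tilde\Psi$ vanishes at lags $0$ and $1$.

*Step 3: a random oscillator correlates with the residual.* Put
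$$\psi(w)=\Pi(I-w\tilde M)^{-1}\Pi^\top,$$
so that $\tilde\Psi=\psi+\psi^*-I$ at $w=e^{-i\omega}$. On the unit disc, $\psi=O(1)$ and $\psi+\psi^*\succeq I$, so $\|\psi^{-1}\|\le2$. Define
$$\mathcal F(X)=\operatorname{Re}\int\operatorname{tr}\big(\tilde\Psi^{-1}\tilde\Delta\tilde\Psi^{-1}\psi X\psi\big),\qquad c^{ij}_k=\mathcal F(w^{k+2}e_ie_j^\top).$$
By Bessel's inequality, $\sum_k(c^{ij}_k)^2\lesssim1$.

Take $X=\psi^{-1}\big(\sum_{k\ge2}\tilde\Delta_kw^k\big)\psi^{-1}$. It has real Taylor coefficients and vanishes to order two at zero. Moreover,
$$\mathcal F(X)=\tfrac12\int\operatorname{tr}\big[(\tilde\Psi^{-1}\tilde\Delta)^2\big]\gtrsim\tilde L\gtrsim1 .$$
The sum $\sum_kk\|X_k\|_F^2$ is the normalized area integral of $\|X'\|_F^2$ over the disc. It is $O(1)$ by the product rule and (T1). So the terms of $X$ beyond degree $k_0$ contribute $O(k_0^{-1/2})$ to $\mathcal F(X)$. It follows that $|c^{ij}_k|\gtrsim1$ for some $i,j$ and some $k\le k_0$, where $k_0\lesssim1$.

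Fix $\gamma=1/(2k_0)$ and put $c^{ij}(\zeta)=\sum_kc^{ij}_k\zeta^k$. On $|\zeta|=1-\gamma$, these functions are $O(1)$. For the indices just found, Parseval's identity gives $\mathbb E(\operatorname{Re}c^{ij}(\zeta))^2\gtrsim1$. Hence, averaging also over $i$ and $j$,
$$\mathbb E\,|\operatorname{Re}c^{ij}(\zeta)|\gtrsim1.\tag{26}$$

*Step 4: the gain.* By (18), $|\Pi u|^2+|\Pi\tilde Mu|^2\lesssim|u|^2-|\tilde Mu|^2$ for every $u$. Expanding $|M'(u,v)|^2$ then shows that, for small $a$,
$$|u|^2+|v|^2-|M'(u,v)|^2\ge\tfrac12\big(|u|^2-|\tilde Mu|^2+\gamma|v|^2\big).$$
So the proposal is a valid model, and its inverse density satisfies $J'=O(1/\tau)$.

Let $\chi(w)=w^2\sum_k\operatorname{Re}(\zeta^k)w^k$. A Schur complement shows that the proposal replaces $\psi$ by
$$\psi\,(I\mp a^2\chi\,e_ie_j^\top\psi)^{-1}=\psi\pm a^2\chi\,\psi e_ie_j^\top\psi+O(a^4),$$
uniformly on the circle. Its loss is therefore
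$$\hat L'=\tilde L\mp2a^2\operatorname{Re}c^{ij}(\zeta)+O(a^4).$$

To bound $\mathcal G$ at the proposal, insert the density $\Xi$ of its untempered E-step into the definition of $\mathcal G$. We have $\mathcal D(\Xi,J')=\hat L'$. Also $\Xi\asymp J'^{-1}$, so $\int\operatorname{tr}\Xi\lesssim1$ and $\Xi\gtrsim\tau I$. Thus
$$\mathcal G(\theta')\le\hat L'+O\big(\tau\log(1/\tau)\big).$$
Since $\mathcal G(\theta)\ge\hat L$, we obtain
$$\mathcal G(\theta)-\mathcal G(\theta')\ge\pm2a^2\operatorname{Re}c^{ij}(\zeta)-O(a^4)-O(\tau^c).$$
The sign is uniform, and only improvements are accepted. By (26), the expected decrease is at least $c_3a^2-O(a^4)-O(\tau^c)$ with $c_3\gtrsim1$. Choosing first $a$ and then $\tau$ as small fixed powers of $1/(N\kappa)$ makes this $\gtrsim1$. ∎
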